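# On the Threshold for Objective Reduction in Multiple Criteria Problems with Gaussian Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective reduction removes criteria from a multiobjective problem while leaving Pareto dominance intact. Experiments suggest that this becomes possible once there are enough criteria, but they do not tell how many are enough. We study this question on an arbitrary finite search space, assuming that the objectives are independent, identically distributed Gaussian random functions. Suppose first that their mean is constant, and let $w$ be the expected largest standardized difference between two values of one objective. As $w\to\infty$, there is a sharp threshold $k^*$: with high probability, no objective can be omitted below it, and $(1+o(1))k^*$ objectives suffice above it. The threshold lies between $(1-o(1))w^2/(2\ln 2)$ and $(2+o(1))w^2$, and both constants are best possible. For traveling salesperson, spanning tree, and assignment problems of size $n$ with Gaussian costs, it is asymptotic to $2n\log_2 n$. For arbitrary means we prove a coarser law. It yields the exact exponential rate of the threshold for the knapsack problem with equal weights and Gaussian profits.

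## 1 Motivation

Every additional criterion makes a multiobjective problem harder to solve and its solutions harder to compare. Brockhoff and Zitzler [6] therefore asked for a smallest subset of the objectives that induces the same dominance relation as the whole set. They proved that finding one is $\mathcal{NP}$-hard. In experiments on random problems and on a knapsack problem with ten items, they observed that many objectives can be dropped when there are enough of them. This leaves open when reduction becomes possible, and which property of the search space decides it.

Work on linear problems gives criteria for redundancy in a given instance [9, 13, 15]. Probabilistic studies of dominance mostly assume that different solutions have independent objective values [1, 4, 12]. For $m$ such solutions, the last comparable pair disappears at about $2\log_2 m$ objectives [4]. In a combinatorial problem, however, solutions share components, and their number says little about the answer.

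**Example 1** *Consider three problems with $m=2^n$ solutions. If the solutions lie on a line and the objectives are linear, two objectives always suffice. If all objective values are independent, reduction sets in at about $2n$ objectives. If the solutions are the subsets of $n$ items with independent Gaussian profits of fixed positive mean and variance, almost all objectives remain necessary until their number is exponential in $n$ (Sec. 4.3).*

For objectives with constant mean, our question turns out to be geometric: how many random hemispheres are needed to cover a given set $T$ of unit vectors? This number is also known as the capacity of the perceptron with weight set $T$. It is known for the sphere [20] and, asymptotically, for convex cones [3]. For the discrete cube, a linear lower bound is due to Kim and Roche [14], much finer results to Ding and Sun [7] and Huang [11], and sharpness of the threshold to Xu [21] and Nakajima and Sun [16].

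For general sets, Gordon's inequality [10] gives an upper bound, as used by Stojnic [19], and Altschuler [2] proves concentration of the distance to feasibility. A lower bound follows from Neeman's noise stability inequality [17] if all inner products in $T$ are nonnegative. The sets arising from optimization problems never have this property, since they are closed under negation. We know of no earlier result that gives the order of the capacity, or a sharp threshold for it, for arbitrary $T$.

For independent, identically distributed Gaussian objectives on a finite search space, we

- introduce the conflict width $w$, which depends only on the distribution of one objective,
- prove that every problem with constant mean has a sharp redundancy threshold as $w\to\infty$,
- locate this threshold asymptotically between $w^2/(2\ln2)$ and $2w^2$, with optimal constants,
- estimate the fraction of objectives that must be kept when the mean is arbitrary, and
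- determine the threshold for tours, trees, and assignments, and its exponential rate for knapsacks with equal weights.

The limits of these results are discussed in the last section.

## 2 A Notion of Conflict Width

### 2.1 Essential Objectives and Minimum Sets

Let $X$ be a finite search space with objectives $\mathcal F=\{f_1,\dots,f_k\}$, all to be minimized. For $\mathcal F'\subseteq\mathcal F$, write $x\preceq_{\mathcal F'}y$ if $f(x)\le f(y)$ for all $f\in\mathcal F'$.

**Definition 1** *Following [6], a set $\mathcal F'\subseteq \mathcal F$ is* nonconflicting *with $\mathcal F$ if $\preceq_{\mathcal F'}$ equals $\preceq_{\mathcal F}$. The least size of such a set is $k_{\min}$. An objective $f_i$ is* essential *if there are $x,y\in X$ with $f_i(x)>f_i(y)$ and $f_j(x)\le f_j(y)$ for all $j\ne i$.*

Every nonconflicting subset contains all essential objectives. Moreover, $k_{\min}=k$ holds exactly when all objectives are essential.

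### 2.2 Gaussian Problems and Their Width

**Definition 2** *A* Gaussian problem *is given by a function $\mu:X\to\mathbb R$ and a nonconstant map $\chi:X\to\mathbb R^n$. Its objectives are*
$$f_i(x)=\mu(x)+\langle g_i,\chi(x)\rangle ,$$
*where $g_1,g_2,\dots$ are independent standard Gaussian vectors. The problem is* unbiased *if $\mu$ is constant.*

Every Gaussian random function on a finite set can be written in this way, so no linearity in the decision variables is assumed. Solutions with $\chi(x)=\chi(y)$ are compared identically by all objectives. By a *pair* we therefore always mean $(x,y)$ with $\chi(x)\neq\chi(y)$. Put
$$z_{xy}=\frac{\chi(y)-\chi(x)}{\|\chi(y)-\chi(x)\|},\qquad \Delta_{xy}=\frac{\mu(y)-\mu(x)}{\|\chi(y)-\chi(x)\|}.$$
Let $G$ be the matrix with rows $g_1,\dots,g_k$. With vector inequalities read componentwise,
$$x\preceq_{\mathcal F}y\iff Gz_{xy}+\Delta_{xy}\mathbf 1\ge0. \tag{1}$$

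**Definition 3** *For a finite nonempty set $T$ of unit vectors, let $w(T)=\mathbb E\max_{z\in T}\langle g_1,z\rangle$ be its Gaussian width. Put*
$$p_k(T)=\Pr(Gz>0\text{ for some }z\in T),\qquad k^*(T)=\max\{k:p_k(T)\ge1/2\}.$$
*The* conflict width *$w$ and the* threshold *$k^*$ of an unbiased problem are $w(T)$ and $k^*(T)$ for the set $T$ of all $z_{xy}$.*

The threshold exists because $p_1(T)\ge1/2$ and $p_k(T)\le|T|2^{-k}$. Let $\pi_k$ be the probability that a given one of $k$ objectives is essential. It is nonincreasing in $k$. For unbiased problems, changing the sign of one row of $G$ shows that
$$\pi_k=p_k(T). \tag{2}$$

### 2.3 Gaussian Tools

We use the following standard facts [5]. A 1-Lipschitz function $Z$ of a standard Gaussian vector has variance at most 1, so its mean and any median differ by at most 1. For $s\ge0$, each of the events $Z\ge\mathbb EZ+s$ and $Z\le\mathbb EZ-s$ has probability at most $e^{-s^2/2}$. We refer to these facts as *concentration*. They apply to $\max_{z\in T}\langle g_1,z\rangle$ and to $\min_{z\in T}\operatorname{dist}(Gz,Q)$ for any nonempty set $Q$.

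Let $\xi$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. For $s\geq0$ we have $\varphi(s+1)\le\Pr(\xi>s)\le\frac12e^{-s^2/2}$. Hence the increasing function $\ell(s)=-\ln\Pr(\xi>s)$ satisfies
$$\ell(s)\le2+s^2,\qquad \ell(-s)\le e^{-s^2/2}\qquad(s\ge0). \tag{3}$$
Finally, $y_+$ and $y_-$ denote the positive and negative parts of a vector, and
$$d_k(T)=\mathbb E\min_{z\in T}\|(Gz)_-\|.$$

## 3 The Redundancy Threshold

By (2), we have to decide whether the random set $GT$ meets the positive orthant. We treat this question first and then return to objectives. Throughout, $T$ is a finite nonempty set of unit vectors.

### 3.1 Reaching an Orthant

The first lemma is the known obstruction; see [19].

**Lemma 1.** *For $t\ge0$,*
$$\mathbb E\min_{z\in T}\|(Gz+t\mathbf 1)_-\|\ge\sqrt{k\,\mathbb E(\xi-t)_+^2}-w(T)-1.$$
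*In particular, $d_k(T)\ge\sqrt{k/2}-w(T)-1$.*

**Proof:** Let $g$ be standard Gaussian in $\mathbb R^k$. Gordon's min-max inequality [10] states that, for a compact set $U$ of unit vectors and a continuous function $\psi$,
$$\mathbb E\min_{z\in T}\max_{u\in U}\,[\langle u,Gz\rangle+\psi(u)]\ge\mathbb E\max_{u\in U}\,[\langle u,g\rangle+\psi(u)]-w(T).$$
Apply it to $-G$, with $U$ the nonnegative unit vectors and $\psi(u)=-t\langle u,\mathbf 1\rangle$. The left side is at most the expectation in the lemma. The maximum $Z$ on the right is 1-Lipschitz and satisfies $Z_+=\|(g-t\mathbf 1)_+\|$. Thus $\sqrt{k\,\mathbb E(\xi-t)_+^2}\le(\mathbb EZ)_++1$. This proves the claim if the square root exceeds 1, and otherwise the claim is trivial. □

The next two lemmas go in the opposite direction. The first reaches its target exactly but loses a constant factor. The second has the best constant but only gets close to its target. Both are proved in the appendix.

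**Lemma 2.** *For each $z\in T$, let $Q_z$ be a translate of the open positive orthant with $\gamma_k(Q_z)\ge e^{-L}$. If $w(T)\ge2\sqrt L$, then*
$$\Pr(Gz\notin Q_z\text{ for all }z\in T)\le\exp\!\big(-\tfrac14(w(T)-2\sqrt L)^2\big).$$

**Lemma 3.** *For all $\varepsilon,\theta\in(0,1)$ there is $w_0$ with the following property. If $w=w(T)\ge w_0$, $k$ is arbitrary, and $Q\subseteq\mathbb R^k$ is closed with $\gamma_k(Q)\ge e^{-(1-\varepsilon)w^2/2}$, then*
$$\mathbb E\min_{z\in T}\operatorname{dist}(Gz,Q)\le\theta w.$$

We now show that an approximate solution can be made exact by giving up a few rows.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $\theta,c,w_0>0$ with the following property. If $w=w(T)\ge w_0$, $1\le k\le4w^2$, $k'\ge k+\varepsilon w^2$, and $d_{k'}(T)\le\theta w$, then $p_k(T)\ge1-e^{-cw^2}$.*

**Proof:** Put $b=\sqrt\varepsilon/8$ and $\kappa=b^2/4$. Choose $a>0$, and then $0<\theta\le\sqrt\varepsilon/20$, so small that
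$$4\,\ell\!\left(-\frac{\kappa}{2a}\right)\le\frac{b^2}{32},\qquad 4\theta^2\left(\frac8{\kappa^2}+\frac1{a^2}\right)\le\frac{b^2}{32}. \tag{4}$$
Call an event *likely* if, for large $w$, it fails with probability at most $e^{-cw^2}$, where $c>0$ depends only on $\varepsilon$. Suppose that a likely event depends on two independent variables. By Markov's inequality, it is then likely that its conditional probability given the first variable is at least $1/2$.

*(i) The approximate solutions form a wide set.* Let $G$ have $k$ rows, let $G^\circ$ consist of $k'-k$ further rows, and put
$$S=\{z\in T:\|(Gz)_-\|\le2\theta w\}.$$
By the assumption and concentration, it is likely that some $z\in S$ has $\|(G^\circ z)_-\|\le2\theta w$. Conditioning on $G$, it is therefore likely that $S\neq\emptyset$ and $d_{k'-k}(S)\le2\theta w+1$. Lemma 1 then gives
$$w(S)\ge\sqrt{\varepsilon/2}\,w-2\theta w-2\ge4bw.$$

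*(ii) Part of this width can be turned into a margin.* Let $h,h'$ be new independent standard Gaussian vectors, and let $z^*$ maximize $\langle h+h',z\rangle$ over $S$. It is likely that the maximum is at least $5bw$. Since $h-h'$ is independent of $z^*$, it is also likely that $|\langle h-h',z^*\rangle|\le bw$. In that case both $\langle h,z^*\rangle$ and $\langle h',z^*\rangle$ are at least $2bw$.

With $\mathbf e=\mathbf 1/\sqrt k$, define
$$G'=(I-\mathbf e\mathbf e^{\top})G+\mathbf e\Big(\sqrt{1-b^2/4}\;\mathbf e^{\top}G+\tfrac b2h^{\top}\Big).$$
This is a standard Gaussian matrix, independent of $h'$. It is likely that $\langle\mathbf e,Gz\rangle\le2w$ for all $z\in T$. Since $\sqrt k\le2w$, we then have
$$G'z^*\ge Gz^*+\big(b^2w-\tfrac{b^2}4\cdot2w\big)\mathbf e\ge Gz^*+\kappa\mathbf 1.$$
So it is likely that the set
$$S'=\{z\in T:\|(G'z-\kappa\mathbf 1)_-\|\le2\theta w\}$$
contains a vector $z$ with $\langle h',z\rangle\ge2bw$. Conditioning on $G'$, it is likely that $w(S')\ge2bw-1\ge bw$.

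*(iii) The remaining width removes the violations.* Fix such a $G'$. For $z\in S'$, let $Q_z=\{y:y>-G'z/a\}$, so that
$$-\ln\gamma_k(Q_z)=\sum_{i=1}^k\ell\big(-(G'z)_i/a\big).$$
Put $r_i=(\kappa-(G'z)_i)_+$. A term with $r_i\le\kappa/2$ is at most $\ell(-\kappa/(2a))$. By (3), every other term is at most $2+r_i^2/a^2\le(8/\kappa^2+1/a^2)r_i^2$. As $k\le4w^2$ and $\sum r_i^2\le4\theta^2w^2$, the choice (4) bounds the sum by $b^2w^2/16$.

Let $G''$ be a new standard Gaussian matrix. By Lemma 2, with probability at least $1-e^{-b^2w^2/16}$ some $z\in S'$ satisfies $(G'+aG'')z>0$. Since $(G'+aG'')/\sqrt{1+a^2}$ is a standard Gaussian matrix, the lemma follows. □

This gives the geometric form of our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,w_0>0$ such that the following holds for every finite set $T$ of unit vectors, in any dimension, with $w=w(T)\ge w_0$. The threshold $k^*=k^*(T)$ satisfies*
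$$(1-\varepsilon)\frac{w^2}{2\ln2}\le k^*\le2(w+2)^2. \tag{5}$$
*Moreover, $p_k(T)\ge1-e^{-cw^2}$ for $k\le(1-\varepsilon)k^*$, and $p_k(T)\le e^{-cw^2}$ for $k\ge(1+\varepsilon)k^*$.*

**Proof:** We may assume $\varepsilon\le1/4$. Let $\theta$ be given by Lemma 4 for the parameter $\varepsilon/4$, and let $w$ be large.

With $k^*$ rows, the distance from $GT$ to the orthant vanishes with probability at least $1/2$. Hence $d_{k^*}(T)\le1$, and Lemma 1 gives the upper bound in (5).

For the lower bound, put
$$k=\left\lceil(1-\varepsilon)\frac{w^2}{2\ln2}\right\rceil,\qquad k'=\left\lfloor\Big(1-\frac\varepsilon2\Big)\frac{w^2}{2\ln2}\right\rfloor .$$
The orthant in $\mathbb R^{k'}$ has measure $2^{-k'}\ge e^{-(1-\varepsilon/2)w^2/2}$, so Lemma 3 gives $d_{k'}(T)\le\theta w$. Since $k'-k\ge\varepsilon w^2/4$, Lemma 4 gives $p_k(T)\ge1/2$. This proves (5), and in particular $k^*\ge w^2/2$.

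If $k\le(1-\varepsilon)k^*$, apply Lemma 4 with $k'=k^*$. If $k\ge(1+\varepsilon)k^*$, then $k\ge k^*+1+\varepsilon w^2/4$. In this case $d_k(T)>\theta w$, because otherwise Lemma 4 would give $p_{k^*+1}(T)\ge1/2$. Concentration now yields $p_k(T)\le e^{-\theta^2w^2/2}$. □

### 3.2 Objectives with Constant Mean

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,w_0>0$ such that every unbiased Gaussian problem with conflict width $w\ge w_0$ has a threshold $k^*$ satisfying (5). For each $k\ge2$, the following hold with probability at least $1-e^{-cw^2}$.*

*(i) If $k\le(1-\varepsilon)k^*$, then no objective can be omitted, that is, $k_{\min}=k$.*

*(ii) If $k\ge(1+\varepsilon)k^*$, then the first $\lceil(1+\varepsilon)k^*\rceil$ objectives are nonconflicting with $\mathcal F$.*

*(iii) In all cases, $k_{\min}\ge\min\{k,\;w^2/(32\ln k)\}$.*

**Proof:** Part (i) follows from (2), Theorem 1, and a union bound over $k=O(w^2)$ objectives. In (ii), Theorem 1 and (1) show that, with the stated probability, the first $\lceil(1+\varepsilon)k^*\rceil$ objectives already make every pair incomparable. Further objectives then change nothing.

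For (iii), let $s=\min\{k-1,\lfloor w^2/(32\ln k)\rfloor\}$. We show that $k_{\min}>s$, which holds almost surely if $s=0$. If $s\ge1$, then $(s+1)\ln2\le w^2/16$, so Lemma 2 gives $\pi_{s+1}\ge1-e^{-w^2/16}$. A fixed set of $s$ objectives is therefore nonconflicting with $\mathcal F$ with probability at most $e^{-w^2/16}$. There are at most $k^s\le e^{w^2/32}$ such sets. □

### 3.3 Objectives with Arbitrary Mean

If the mean is not constant, a pair with a large gap $\Delta_{xy}$ can stay comparable under very many objectives. We therefore group the pairs by their gap.

**Definition 4** *For an integer $j\ge0$, a pair $(x,y)$ has* level *$j$ if $j\le\Delta_{xy}<j+1$. For each level that occurs, let $T_j$ be the set of its vectors $z_{xy}$, and put*
$$K_j=(1+w(T_j))^2e^{j^2/2}.$$
*An objective $f$* inverts *such a pair if $f(x)>f(y)$. Its* persistence *$K(f)$ is the largest $K_j$ such that $f$ inverts a pair of level $j$, and is 0 if there is no such level.*

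The persistence is determined by a single objective. The next theorem shows that its distribution governs the fraction of objectives that must be kept.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that every Gaussian problem with $k\ge k_0$ objectives satisfies*
$$\Pr\big(K(f_1)\ge k^{1+\varepsilon}\big)-\varepsilon\;\le\;\pi_k\;\le\;\frac{\mathbb Ek_{\min}}k\;\le\;\Pr\big(K(f_1)\ge k^{1-\varepsilon}\big)+\varepsilon .$$

**Proof:** All asymptotics below are for $k\to\infty$ and are uniform over problems. The middle inequality holds because essential objectives cannot be omitted.

*Lower bound.* Suppose first that some level has $K_j\ge k^{1+\varepsilon}$ and $e^{j^2/2}<k^{1+\varepsilon/2}$. Then $j^2=O(\ln k)$ and
$$(1+w(T_j))^2\ge k^{1+\varepsilon}e^{-j^2/2}\ge k^{\varepsilon/2}.$$
For each $z\in T_j$ choose a corresponding pair of level $j$, with gap $\Delta$. It makes $f_1$ essential if $\langle-g_1,z\rangle>\Delta$ and $\langle g_i,z\rangle>-\Delta$ for all $i\geq2$. By (3), these conditions describe an orthant of measure at least $e^{-L}$, where
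$$L=2+(j+1)^2+ke^{-j^2/2}=o\big(w(T_j)^2\big).$$
Lemma 2 gives $\pi_k=1-o(1)$.

If there is no such level, then $K(f_1)\ge k^{1+\varepsilon}$ implies that $f_1$ inverts a pair whose level satisfies $e^{j^2/2}\ge k^{1+\varepsilon/2}$. Given $f_1$, fix one such pair. The probability that another objective inverts it is at most $ke^{-j^2/2}=o(1)$. If none does, $f_1$ is essential.

*Upper bound.* Let $l=\lceil\varepsilon k/2\rceil$ and $\mathcal B=\{f_1,\dots,f_l\}$. Add to $\mathcal B$ every later objective whose addition alone would change $\preceq_{\mathcal B}$. The resulting set is nonconflicting with $\mathcal F$, so
$$\mathbb Ek_{\min}\le l+k\pi_{l+1}. \tag{6}$$
Call a level *low* if $K_j<k^{1-\varepsilon}$. A low level has $j\le\sqrt{2\ln k}$, so for large $k$
$$l\,\mathbb E(\xi-j-1)_+^2\ge l\,\varphi(j+3)\ge k^{1-\varepsilon/2}e^{-j^2/2}\ge k^{\varepsilon/2}(1+w(T_j))^2.$$
Apply Lemma 1 with $l$ rows and $t=j+1$ to both $T_j$ and $-T_j$. By concentration, the probability that some pair of level $j$ is comparable under $\mathcal B$ is at most $2\exp(-\frac12(k^{\varepsilon/4}-1)^2)$. Hence, with probability $1-o(1)$, all pairs of low levels are incomparable under $\mathcal B$.

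Suppose that this happens and that $f_{l+1}$ changes $\preceq_{\mathcal B}$. Then a pair of a level that is not low is inverted either by $f_{l+1}$ or, almost surely, by all members of $\mathcal B$. Writing $q=\Pr(K(f_1)\ge k^{1-\varepsilon})$, we get
$$\pi_{l+1}\le q+(1-q)q^l+o(1)\le q+1/l+o(1).$$
Together with (6), this proves the theorem. □

## 4 Applications

We now apply the theorems to particular problems, including the random problem of [6] and a Gaussian version of the knapsack problem. Let $a_m\sim\sqrt{2\ln m}$ be the expected maximum of $m$ independent standard normal variables.

### 4.1 Random Problem and Linear Problems

In the random problem of [6], the values of the $m$ solutions are independent and uniformly distributed. Dominance depends only on ranks, so we may take the values to be Gaussian. Then $w=\sqrt2\,a_m$ and $w^2\sim4\ln m$. The bound $p_k\le m^22^{-k}$ gives
$$k^*\le2\log_2m+1\sim\frac{w^2}{2\ln2}.$$
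Thus the lower constant in (5) is optimal. Among all unbiased Gaussian problems of a given large width, the random problem is asymptotically the first to become reducible.

For the upper constant, let $\chi(x)=x$, and let $X$ run through an increasing sequence of finite sets whose union is dense in the unit ball of $\mathbb R^n$. Then $w$ increases to $\mathbb E\|g_1\|\le\sqrt n$. By Wendel's formula [20], $p_k$ increases to $2^{1-k}\sum_{j<n}\binom{k-1}j$, which exceeds $1/2$ for $k=2n-1$. Eventually, therefore, $k^*\ge2n-1\ge2w^2-1$.

For linear objectives on $\{0,1\}^n$ with independent standard normal coefficients, we have $2n/\pi\le w^2\le n$. So there is a sharp threshold of order $n$.

### 4.2 Tours, Trees, and Assignments

For several standard problems, the optimal constant in (5) determines the threshold asymptotically.

**Theorem 4.** *Let $X$ consist of the Hamiltonian cycles of the complete graph on $n$ vertices, of its spanning trees, or of the perfect matchings of the complete bipartite graph with $n$ vertices on each side. Let each objective be a sum of edge costs, where all costs are independent and have the same nondegenerate normal distribution. Fix $\varepsilon>0$. With probability tending to 1 as $n\to\infty$, no objective can be omitted if $k\le(2-\varepsilon)n\log_2n$, and $k_{\min}\le(2+\varepsilon)n\log_2n$ whatever the value of $k$.*

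**Proof:** All solutions have equally many edges, so the problem is unbiased and we may assume standard normal costs. Two incidence vectors have distance at most $\sqrt{2n}$. Comparing the best solution with the worst gives
$$w\ge\frac{2\,\mathbb E\max_xf_1(x)}{\sqrt{2n}}.$$
Build a Hamiltonian path by always taking the most expensive edge to an unvisited vertex. Each step inspects new edges, so the expected cost is $\sum_{i<n}a_i\sim n\sqrt{2\ln n}$. The path is a spanning tree, and closing it to a cycle changes the expectation by $O(\sqrt{\ln n})$. For matchings, choosing partners greedily gives the same estimate.

Hence $w^2\ge(4-o(1))n\ln n$, and (5) gives $k^*\ge(2-o(1))n\log_2n$. Conversely, $|X|\le n^n$ implies $p_k\le n^{2n}2^{-k}$, so $k^*\le2n\log_2n+1$. Now apply Theorem 2. □

### 4.3 Knapsack Problem

Consider $n$ items of equal weight and a knapsack that holds at most $\lambda n$ of them, where $0<\lambda\le1$. Each objective is the negative total profit, and all profits are independent and normal with mean 1 and variance $\sigma^2>0$. Solutions now differ in size, so the mean is not constant.

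Let $J(a)=\varphi(\Phi^{-1}(a))$, with $J(0)=J(1)=0$, and put
$$\alpha=\max\left\{\frac{(a-b)^2}{2\sigma^2(a+b)}\;:\;0\le b\le a\le\lambda,\ \ a+b\le1,\ \ a-b\le\sigma\big(J(a)+J(b)\big)\right\},$$
where the quotient is 0 at the origin.

**Theorem 5.** *Fix $\lambda$, $\sigma$, and $\varepsilon>0$. Then $\alpha>0$. As $n\to\infty$, the ratio $k_{\min}/k$ for this knapsack problem tends in probability to 1 if $k\le e^{(\alpha-\varepsilon)n}$, and to 0 if $k\ge e^{(\alpha+\varepsilon)n}$.*

**Proof:** A pair of item sets with $|x|\ge|y|$ has *type* $(a,b)$ if $|x\setminus y|=an$ and $|y\setminus x|=bn$. Apart from integrality, the possible types are the nonzero points satisfying the first two constraints in the definition of $\alpha$. A pair of type $(a,b)$ has
$$\frac{\Delta_{xy}^2}2=n\,\frac{(a-b)^2}{2\sigma^2(a+b)}.$$
Since $w(T_j)\le\sqrt n$, its level $j$ satisfies $\ln K_j=\Delta_{xy}^2/2+O(\sqrt n)$.

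An objective inverts some pair of type $(a,b)$ exactly when its $an$ smallest profits have a smaller sum than its $bn$ largest. By the law of large numbers, these sums divided by $n$ converge uniformly to $a-\sigma J(a)$ and $b+\sigma J(b)$.

The function $\sigma(J(a)+J(b))-(a-b)$ is continuous and concave, and it is positive at $(\lambda/2,\lambda/2)$. Hence $\alpha>0$, and the points where this function is positive are dense in the set defining $\alpha$. By compactness and continuity, $n^{-1}\ln K(f_1)\to\alpha$ in probability. The claim follows from Theorem 3, using the monotonicity of $\pi_k$ for small $k$. □

For $\lambda=\sigma=1/2$, the point $(a,b)=(0.5,0.18)$ shows that $\alpha>0.3$.

## 5 Discussion

For unbiased Gaussian problems of large width, one number determines the onset of objective reduction up to a factor of $4\ln2\approx2.77$, and the onset is always sharp. By Sec. 4.1, no estimate in terms of the width alone can be more precise. The width can be estimated within an additive constant from a single random objective, although computing its largest standardized difference may itself be hard.

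The results also call for caution in extrapolating from small experiments. The random problem is the most favorable unbiased case for its width. In our knapsack model, omitting a fixed fraction of the objectives becomes possible only when there are exponentially many. This does not contradict the knapsack experiment in [6], which used ten items, a different instance model, and only an approximation of the Pareto set.

Several questions remain open. Our proofs use the Gaussian distribution throughout, and they give no explicit values for $c$ and $w_0$. Theorem 3 locates the transition only up to factors $k^{\pm\varepsilon}$. Finally, we have required dominance to be preserved on the whole search space, and it would be useful to know the corresponding law when only the Pareto set must be kept.

## A Proofs of Lemmas 2 and 3

Both proofs reveal $G$ gradually and follow, for each $z$, the conditional probability of reaching the target. Such martingales were used for noise stability by Eldan [8], and Lemma 2 is a variant of Neeman's inequality [17]. To avoid the loss caused by negative inner products, Lemma 3 borrows Talagrand's positivity principle from the theory of spin glasses.

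### A.1 An interpolation formula

Let $(G_t)_{0\le t\le1}$ be a $k\times n$ matrix of independent standard Brownian motions, with $G_1=G$. For each $z\in T$, let $v_z(t)\in\mathbb R^k$ be progressively measurable with $\int_0^1\|v_z\|^2dt\le1$. Let $(H_z)_{z\in T}$ be an independent centered Gaussian vector with covariances $r_{zz'}$, where $r_{zz}=1$. For $\eta\in(0,1]$, put
$$M_z(t)=\int_0^t\langle v_z(s),dG_s\,z\rangle,\qquad \sigma_z(t)^2=1+\eta^2-\int_0^t\|v_z(s)\|^2ds,$$
$$Y_z(t)=M_z(t)+\sigma_z(t)H_z .$$
Note that $\eta\le\sigma_z\le2$. Finally, let
$$s_{zz'}=\frac12\left(\|v_z\|^2\frac{\sigma_{z'}}{\sigma_z}+\|v_{z'}\|^2\frac{\sigma_z}{\sigma_{z'}}\right),\qquad B_{zz'}=\langle z,z'\rangle\langle v_z,v_{z'}\rangle-r_{zz'}s_{zz'} .$$
By the inequality of arithmetic and geometric means, $s_{zz'}\ge|\langle v_z,v_{z'}\rangle|$.

**Lemma 5.** *If $F:\mathbb R^T\to\mathbb R$ is smooth with bounded first and second derivatives, then*
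$$\mathbb EF(Y(1))-\mathbb EF(Y(0))=\frac12\,\mathbb E\int_0^1\sum_{z\ne z'}\partial_z\partial_{z'}F(Y(t))\,B_{zz'}(t)\,dt .$$

**Proof:** The covariation of $M_z$ and $M_{z'}$ has derivative $\langle z,z'\rangle\langle v_z,v_{z'}\rangle$. Given $H$, Itô's formula shows that $F(Y(t))$ has drift
$$\frac12\sum_{z,z'}\langle z,z'\rangle\langle v_z,v_{z'}\rangle\,\partial_z\partial_{z'}F-\sum_z\frac{\|v_z\|^2}{2\sigma_z}H_z\,\partial_zF .$$
Given the Brownian path, Gaussian integration by parts yields
$$\mathbb E_H[H_z\partial_zF]=\sum_{z'}r_{zz'}\sigma_{z'}\,\mathbb E_H[\partial_z\partial_{z'}F].$$
After substitution, the terms with $z=z'$ cancel, and symmetrizing the others gives the formula. All terms are integrable because $\sigma_z\ge\eta$ and $\int_0^1\|v_z\|^2dt\le1$. □

We choose the processes $v_z$ as follows. Let $g$ be standard Gaussian in $\mathbb R^k$, and let $q^z:\mathbb R^k\to[0,1]$ be measurable with $\mathbb Eq^z(g)\ge e^{-L}$. For $t<1$, put
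$$q_t^z(y)=\mathbb Eq^z(y+\sqrt{1-t}\,g),\qquad u_z(t)=\nabla\ln q_t^z(G_tz).$$
The process $q_t^z(G_tz)$ is a positive martingale, and Itô's formula gives
$$\ln q_t^z(G_tz)=\ln q_0^z(0)+\int_0^t\langle u_z,dG_s\,z\rangle-\frac12\int_0^t\|u_z\|^2ds .$$
Given $R>0$, let $\tau_z$ be the first time at which the last integral reaches $R^2$, with $\tau_z=1$ if this does not happen before time 1. Set $v_z=u_z/R$ before $\tau_z$ and $v_z=0$ afterwards. Then
$$M_z(t)\le\frac LR+\frac R2+\frac1R\ln q_t^z(G_tz)\qquad(t\le\tau_z,\ t<1). \tag{7}$$
Since $q_t^z\le1$, it follows that
$$\tau_z<1\quad\Longrightarrow\quad Y_z(1)\le\frac LR+\frac R2+\eta H_z . \tag{8}$$

### A.2 Proof of Lemma 2

Let $q^z$ be the indicator function of $Q_z$, and let $R=\sqrt{2L}$, so that $L/R+R/2=R$. Take $H_z=(\xi+\langle h,z\rangle)/\sqrt2$, where $\xi$ and $h\in\mathbb R^n$ are independent and standard Gaussian. Then
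$$r_{zz'}=\frac{1+\langle z,z'\rangle}2\ge\max\{0,\langle z,z'\rangle\}.$$
Each $q_t^z$ is nondecreasing in every coordinate, so $v_z\ge0$. Therefore $0\le\langle v_z,v_{z'}\rangle\le s_{zz'}$, which gives $B_{zz'}\le0$.

Fix $\zeta>0$. Let $\psi$ be smooth and nonincreasing, equal to 1 up to $R+\zeta$ and to 0 from $R+2\zeta$ on. The function $F(y)=\prod_z\psi(y_z)$ has nonnegative mixed second derivatives. By Lemma 5,
$$\mathbb EF(Y(1))\le\mathbb EF(Y(0))\le\Pr\big(\max_zH_z\le R+2\zeta\big).$$

Let $E$ be the event that $Gz\notin Q_z$ for all $z$. Almost surely no $Gz$ lies on the boundary of $Q_z$, so on $E$ every $q_t^z(G_tz)$ tends to 0 as $t\to1$. Since $M_z(1)$ is finite, (7) forces $\tau_z<1$ for all $z$. By (8) and the independence of $H$,
$$\Pr(E)\,\Pr\big(\eta\max_zH_z\le\zeta\big)\le\mathbb EF(Y(1)).$$
Letting $\eta\to0$ and then $\zeta\to0$ gives $\Pr(E)\le\Pr(\max_zH_z\le\sqrt{2L})$. The variable $\max_zH_z$ is 1-Lipschitz with mean $w(T)/\sqrt2$, so concentration completes the proof. □

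### A.3 Proof of Lemma 3

We use the positivity principle in the dimension-free form given by Panchenko [18]. On the unit sphere of $\mathbb R^n$, define
$$\Gamma(z)=\omega\sum_{p\ge1}2^{-p}\zeta_p\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}z_{i_1}\cdots z_{i_p},$$
where the $\zeta_p$ are uniform on $[0,1]$, the $g_{i_1\dots i_p}$ are standard normal, and all are independent.

**Positivity principle [18].** *For every $\kappa>0$ there is $\omega$, depending only on $\kappa$, with the following property. For every $n$ and every probability measure $\nu$ on the unit sphere, the random probability measure $\nu_\Gamma$ proportional to $e^\Gamma\nu$ satisfies*
$$\mathbb E\,(\nu_\Gamma\otimes\nu_\Gamma)\{(z,z'):\langle z,z'\rangle\le-\kappa\}\le\kappa .$$

Note that $\mathbb E\Gamma(z)=0$ and $\mathbb Ee^{\Gamma(z)}\le e^{\omega^2/2}$.

*(i) The processes.* Put $\delta=\varepsilon/24$ and $\Lambda=6/\theta$. In the construction of Sec. A.1, take
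$$q^z(y)=e^{-\Lambda w\operatorname{dist}(y,Q)},\qquad L=(1-\varepsilon)w^2/2,\qquad R=w,\qquad\eta=\delta .$$
The function $\ln q^z$ is $\Lambda w$-Lipschitz, and so is $\ln q_t^z$. Thus $\|v_z\|\le\Lambda$. With $h$ and $\xi$ as in Sec. A.2, take
$$H_z=\sqrt{1-2\delta}\,\langle h,z\rangle+\sqrt{2\delta}\,\xi,\qquad\text{so that}\qquad r_{zz'}=(1-2\delta)\langle z,z'\rangle+2\delta .$$
Call $z,z'$ *opposed* if $\langle z,z'\rangle<-\delta$. If they are not opposed, then $r_{zz'}\ge|\langle z,z'\rangle|$, and hence $B_{zz'}\le0$. In every case, $B_{zz'}\le2s_{zz'}\le4\Lambda^2/\delta$.

*(ii) A smooth maximum that gives little weight to opposed vectors.* Choose a maximal $\delta/4$-separated set $\bar z_1,\dots,\bar z_N$ in $T$. Partition $T$ into nonempty cells $C_1,\dots,C_N$, where every point of $C_a$ is within distance $\delta/4$ of $\bar z_a$. Sudakov's inequality [5] gives $\ln N\le Cw^2/\delta^2$ for an absolute constant $C$. Put
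$$\beta=\frac{Cw}{\delta^3},\qquad\beta'=\max\{\beta,\ln|T|\},\qquad\kappa=\min\left\{\frac\delta2,\frac{\delta^5}{2C\Lambda^2}\right\}.$$
Let $\Gamma$ be given by the positivity principle for this $\kappa$. Its strength $\omega$ depends only on $\varepsilon$ and $\theta$. Define
$$F_\Gamma(y)=\frac1\beta\ln\sum_{a=1}^Ne^{\Gamma(\bar z_a)}\Big(\sum_{z\in C_a}e^{\beta'y_z}\Big)^{\beta/\beta'},\qquad F=\mathbb E_\Gamma F_\Gamma .$$
This function is smooth with bounded derivatives. Keeping a single term for the lower bound, and using Jensen's inequality for the upper bound, we get
$$\max_zy_z\le F(y)\le\max_zy_z+\delta w+1+\frac{\omega^2}{2\beta}. \tag{9}$$

Let $\nu_a$ be the share of the $a$-th term in the outer sum of $F_\Gamma$. For $z\in C_a$, let $\rho_z$ be the share of $z$ in the inner sum. For distinct $z\in C_a$ and $z'\in C_{a'}$, differentiation gives
$$\partial_z\partial_{z'}F_\Gamma=-\beta\,\nu_a\nu_{a'}\rho_z\rho_{z'}-\mathbf 1_{\{a=a'\}}(\beta'-\beta)\,\nu_a\rho_z\rho_{z'}\le0 .$$
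Opposed vectors lie in different cells, whose centers have inner product less than $-\delta/2\le-\kappa$. For fixed $y$, the weights $\nu_a$ form a measure of the type $\nu_\Gamma$ on the centers. The positivity principle therefore gives, for every $y$,
$$\sum_{z,z'\text{ opposed}}|\partial_z\partial_{z'}F(y)|\le\beta\kappa .$$

In Lemma 5, vectors that are not opposed contribute nonnegative terms. Consequently,
$$\mathbb EF(Y(1))\ge\mathbb EF(Y(0))-\frac{2\Lambda^2\beta\kappa}\delta\ge\mathbb EF(Y(0))-\delta w .$$
We have $\mathbb E\max_zY_z(0)\ge(1-2\delta)w$. Together with (9), this shows that for large $w$
$$\mathbb E\max_zY_z(1)\ge(1-5\delta)w . \tag{10}$$

*(iii) A large maximum requires a point close to $Q$.* Let
$$D=\min_{z\in T}\operatorname{dist}(Gz,Q),\qquad Z=\big(\max_zH_z-w\big)_+ .$$
Then $H_z\le w+Z$ for all $z$, and $\mathbb EZ\le1$ by concentration. Also $L/R+R/2=(1-\varepsilon/2)w$.

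If $\tau_z<1$, then (8) gives $Y_z(1)\le(1-\varepsilon/2)w+\delta(w+Z)$. If $\tau_z=1$, then letting $t\to1$ in (7) gives $M_z(1)\le w-\Lambda D$, and hence $Y_z(1)\le3w-\Lambda D+2Z$. When $D\ge\theta w/2$, the last bound is at most $2Z$. In all cases,
$$\max_zY_z(1)\le(1-\varepsilon/2+\delta)w+2Z+3w\,\mathbf 1_{\{D<\theta w/2\}} .$$
Taking expectations and comparing with (10), we obtain for large $w$
$$\Pr(D<\theta w/2)\ge\frac13\Big(\frac\varepsilon2-6\delta-\frac2w\Big)\ge\frac\varepsilon{20}.$$
By concentration, $\mathbb ED\le\theta w/2+\sqrt{2\ln(20/\varepsilon)}$, which is at most $\theta w$ for large $w$. Every condition imposed on $w$ depends only on $\varepsilon$ and $\theta$. □
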